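# EXISTENCE OF ROBUST NASH EQUILIBRIA IN MULTI-LEADER-FOLLOWER GAMES WITH UNCERTAIN INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One inequality constraint in a follower's problem can make the leaders' problems nonconvex and leave a multi-leader-follower game without an equilibrium. We show that this obstruction disappears when the constraints are themselves uncertain, provided that each leader's set of scenarios is closed under linearization. For quadratic followers with linear constraints, it is enough that deleting an inequality from a scenario gives another scenario. A leader's cost may be nonconvex in individual scenarios, but its worst cost is convex, and a pure robust Nash equilibrium exists. This holds for smooth, strongly monotone followers with convex constraints and bounded responses, and for leaders with compact convex strategy sets whose costs are convex up to a monotone bilinear payment. For one quadratic follower with bilinear payments, we prove converses. Closure under deletion is necessary when the constraints are linearly independent. For any closed convex feasible set, its iterated tangent cones give the least uncertainty model that contains the true response, is exact when the unconstrained response is feasible, and guarantees an equilibrium for all leader data. Uniqueness can fail, and finding an approximate equilibrium is PPAD-hard.

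**Key words.** robust optimization, multi-leader-follower game, Nash equilibrium problem, tangent cone, hidden convexity

**AMS subject classifications.** 91A65, 91A10, 90C17, 90C33

## 1. Introduction.

In a multi-leader-follower game, several leaders compete while anticipating how one or more followers will respond. The main applications, such as electricity markets, involve capacity limits in the followers' problems. These limits make the response nonsmooth and the leaders' problems nonconvex. Pang and Fukushima [15] gave a game with two linear leaders and one scalar follower that has no pure equilibrium. They proposed remedial models with convexified strategy sets.

The known existence theorems rely on special structure. Sherali [18] treated Cournot markets under convexity conditions on the followers' aggregate reaction. Kulkarni and Shanbhag [12] assumed a quasi-potential, which requires the followers' variables to enter all leaders' costs through the same function. Herty, Steffensen, and Thünen [9] allowed lower bounds in a follower's problem with a diagonal Hessian, when the leaders attach a common nonnegative weight to the response. Recently, Hori, Okuno, and Fukuda [10] related general games to penalized single-level games.

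Another line of work lets each player minimize a worst-case cost [1, 14]. Hu and Fukushima [11] brought this idea to multi-leader-follower games and introduced the robust leader-follower (L/F) Nash equilibrium. Their general existence theorem assumes that a leader's cost is convex in every scenario. They verified this for a quadratic follower with equality constraints, and noted that their framework cannot accommodate inequalities [11, Remark 4.1]. The same barrier appears in bilevel optimization. Chen, Li, and So [7] proved weak convexity of pessimistic value functions for a class of unconstrained followers, and showed that box constraints destroy it.

In this paper, we show that convexity in every scenario is not needed. Suppose that a leader faces a quadratic follower and fears that any $k$ or fewer of a list of linear inequalities may be in force. Concave kinks in its cost come from constraints that help the leader. A pessimistic leader does not count on such help, and its worst cost turns out to be convex. The general principle is closure of the set of scenarios under linearization. Our results are as follows.

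1. Under this closure and the conditions of Assumption 3.1, a robust L/F Nash equilibrium exists (Theorem 3.4). There may be several followers, and their convex constraints may be nonpolyhedral. No potential, sign condition, or strong convexity is imposed on the leaders.
2. For the quadratic model of [11] with an arbitrary closed convex feasible set, we find the least uncertainty model that contains the true response, is exact when the unconstrained response is feasible, and guarantees an equilibrium for all leader data (Theorem 4.3).
3. In the same model, we characterize the uncertainty sets that guarantee an equilibrium within two classes: families of subsets of linearly independent constraints (Theorem 4.4), and all convex sets between an inner and an outer bound (Theorem 4.5).
4. The uniqueness theorem of [11] does not extend, and computing an approximate equilibrium is PPAD-hard even when each leader fears a single constraint (Theorem 5.1).

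These results do not provide equilibria of the game with complete information, which need not have any. Nor is the uncertainty small, since the leaders must allow for the inequalities to be absent. Section 4 shows in what sense this is unavoidable.

Several ideas come from earlier work. Bounding the number of simultaneous deviations is due to Bertsimas and Sim [5]. A principal who knows only part of an agent's feasible set was studied by Carroll [6], and several such principals by Marku, Ocampo, and Tondji [13], in both cases for contract design. The auxiliary problem in Lemma 3.2 is a variant of the adjoint system for programs with equilibrium constraints. Ye [19] showed that suitable signs of the adjoint multipliers imply global optimality in such programs. To our knowledge, the convexity of the worst cost and its converses are new.

Section 2 describes the game, and section 3 proves existence. Section 4 contains the converses. Section 5 discusses computation and gives examples, and section 6 concludes.

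We write $\Pi_K$ for the Euclidean projection onto a closed convex set $K$, $T_K(y)$ for its tangent cone at $y$, and $t_+:=\max\{t,0\}$.

## 2. Preliminaries.

### 2.1. Nash equilibrium problems.

Leader $\nu=1,\dots,N$ chooses $x^\nu\in X^\nu\subseteq\mathbb R^{n_\nu}$. We write $x=(x^\nu,x^{-\nu})\in X:=\prod_\nu X^\nu\subseteq\mathbb R^n$. A Nash equilibrium is a point of $X$ at which each $x^\nu$ globally minimizes leader $\nu$'s cost for the given $x^{-\nu}$.

**Lemma 2.1** (see [2, Theorem 9.1.1]). *A Nash equilibrium exists if every $X^\nu$ is nonempty, compact, and convex, and every leader's cost is continuous on $X$ and convex in its own variable.*

### 2.2. Multi-leader-follower games with uncertainty.

Fix an open convex set $\Omega\supseteq X$. We describe the lower level by a variational inequality.

**Definition 2.2.** *A scenario is a pair $s=(F,\mathcal K)$ with the following properties.*

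(a) *The mapping $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is continuously differentiable. For some $\mu>0$, its partial Jacobian satisfies $t^\top F'_y(x,y)t\ge\mu\|t\|^2$ for all $x,y,t$.*

(b) *The set $\mathcal K\subseteq\mathbb R^n\times\mathbb R^m$ is closed and convex, and $K(x):=\{y\mid(x,y)\in\mathcal K\}$ is nonempty for all $x\in\Omega$.*

For $x\in\Omega$, the response $y_s(x)$ is the point $y\in K(x)$ such that
$$F(x,y)^\top(y'-y)\ge0\quad\text{for all }y'\in K(x).\tag{2.1}$$
It exists and is unique by strong monotonicity [8, Theorem 2.3.3], which also gives
$$\|y_s(x)-y^0\|\le\|F(x,y^0)\|/\mu\quad\text{for all }y^0\in K(x).\tag{2.2}$$
For one follower, $F$ is the gradient of its objective. For several followers, $F$ stacks their partial gradients, so $F'_y$ need not be symmetric.

Leader $\nu$ has a cost $\theta_\nu(x,y,u)$ with an uncertain parameter $u\in U^\nu$, and regards a family $\mathcal S_\nu$ of scenarios as possible. Its worst cost is
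$$\tilde\Theta_\nu(x):=\sup\{\theta_\nu(x,y_s(x),u)\mid s\in\mathcal S_\nu,\ u\in U^\nu\}.\tag{2.3}$$

**Definition 2.3.** *A robust L/F Nash equilibrium is a Nash equilibrium of the game with costs* (2.3).

This is the concept of [11], except that the feasible set may now vary with the scenario.

### 2.3. Linearization of scenarios.

For a closed convex set $C$ and $p\in C$, put
$$C[p]:=p+T_C(p)=\operatorname{cl}\{p+t(p'-p)\mid t\ge0,\ p'\in C\}.$$
This set contains $C$. If $C$ is a polyhedron, $C[p]$ is obtained by deleting the inequalities that are inactive at $p$.

**Lemma 2.4.** *Let $C$ be closed and convex, and let $p\in C$.*

(a) *An affine inequality that holds on $C$, with equality at $p$, holds on $C[p]$.*

(b) *If $p\pm d\in C$, then $C[p]+\mathbb Rd=C[p]$.*

(c) *For every $q$, we have $\Pi_C(p+t(q-p))=p+t(\Pi_{C[p]}(q)-p)+o(t)$ as $t\downarrow0$.*

Parts (a) and (b) follow from the definition. Part (c) is Zarantonello's formula for the directional derivative of a projection at a point of the set [20].

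**Definition 2.5.** *Let $p=(\bar x,\bar y)\in\mathcal K$ with $\bar x\in\Omega$. The linearization of $(F,\mathcal K)$ at $p$ is the scenario $(\bar F,\mathcal K[p])$, where $\bar F$ is the first-order Taylor expansion of $F$ at $p$. A family of scenarios is closed under linearization if it contains all linearizations of its members.*

For quadratic followers, $F$ is affine and only the constraints change.

*Example* 2.1. The following families are closed under linearization. In (a)–(d), $F$ is a fixed affine mapping.

(a) A single scenario with linear equality constraints only.

(b) The scenarios with fixed linear equalities and with inequalities $a_i^\top y\le b_i(x)$, $i\in I$, where the $b_i$ are affine and $I$ ranges over a family $\mathcal I$ of subsets of $\{1,\dots,l\}$. Here $\mathcal I$ is *hereditary*: $J\subseteq I\in\mathcal I$ implies $J\in\mathcal I$. An example is $\mathcal I=\{I\mid|I|\le k\}$.

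(c) The scenarios with constraints $a_i^\top y\le b_i$, where $b_i\in[b_i^0,+\infty]$ and the system with $b=b^0$ is feasible.

(d) The scenarios whose feasible set is any closed convex subset of a given affine space that contains a given nonempty set.

(e) A single scenario together with its iterated linearizations, where $F$ is affine or $\mathcal K$ is compact.

In each case the responses to a fixed $x$ form a bounded set, by finiteness or by (2.2). Both properties persist if a term $v$, ranging over a compact set, is added to $F$ as in [11].

## 3. Existence of robust L/F Nash equilibrium.

We work under the following conditions.

*Assumption* 3.1. For each leader $\nu$:

(a) The sets $X^\nu$ and $U^\nu$ are nonempty and compact, and $X^\nu$ is convex.

(b) We have $\theta_\nu(x,y,u)=\omega_\nu(x,y,u)+(x^\nu)^\top D_\nu y$, where $\omega_\nu:\mathbb R^n\times\mathbb R^m\times U^\nu\to\mathbb R$ is continuous, and is convex in $(x^\nu,y)$.

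(c) The family $\mathcal S_\nu$ is nonempty and closed under linearization, and $\{y_s(x)\mid s\in\mathcal S_\nu\}$ is bounded for each $x\in\Omega$.

(d) For all $s\in\mathcal S_\nu$ and $x^{-\nu}$, the mapping $x^\nu\mapsto D_\nu y_s(x^\nu,x^{-\nu})$ is monotone on $X^\nu$.

Condition (d) is void if $D_\nu=0$. It also holds when the bilinear terms are payments to the followers, that is, when every scenario has the form
$$\mathcal K=\mathbb R^n\times K,\qquad F(x,y)=F_0(y)-\sum_{\nu=1}^ND_\nu^\top x^\nu.\tag{3.1}$$
Indeed, let $y$ and $\hat y$ be the responses to two tuples $x$ and $\hat x$ that differ only in block $\nu$. Adding the two inequalities (2.1) gives
$$(x^\nu-\hat x^\nu)^\top D_\nu(y-\hat y)\ge(F_0(y)-F_0(\hat y))^\top(y-\hat y)\ge0.$$
The form (3.1) is preserved by linearization.

The next lemma is the key step. It turns a response at one point into a global affine lower bound in another scenario.

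**Lemma 3.2.** *Let $s$ be a scenario, $\bar x\in\Omega$, and $z\in\mathbb R^m$. There are a scenario $s''$, obtained from $s$ by two linearizations, and a vector $g\in\mathbb R^n$ such that*
$$z^\top y_{s''}(x)\ge z^\top y_s(\bar x)+g^\top(x-\bar x)\quad\text{for all }x\in\Omega.\tag{3.2}$$

*Proof.* Let $\bar y:=y_s(\bar x)$ and $T:=T_{K(\bar x)}(\bar y)$. Write the Taylor expansion of $F$ at $(\bar x,\bar y)$ as
$$\bar F(x,y)=f+M_x(x-\bar x)+M_y(y-\bar y).$$
The mapping $\tau\mapsto z+M_y^\top\tau$ is strongly monotone, so its variational inequality over $T$ has a solution $\tau\in T$. As $T$ is a cone, the vector $\eta:=z+M_y^\top\tau$ satisfies
$$\eta^\top\tau=0,\qquad\eta^\top t\ge0\quad\text{for all }t\in T.\tag{3.3}$$
Moreover, $\tau^\top f\ge0$ by (2.1).

The function $x\mapsto\inf\{\eta^\top(y-\bar y)\mid y\in K(x)\}$ is convex, is less than $+\infty$ on the open set $\Omega$, and vanishes at $\bar x$ by (3.3). Hence it is proper and has a subgradient $\zeta$ at $\bar x$ [17, Theorems 7.2 and 23.4]. Thus
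$$\eta^\top(y-\bar y)\ge\zeta^\top(x-\bar x)\tag{3.4}$$
holds for all $(x,y)\in\mathcal K$.

Let $(\bar F,\mathcal K')$ be the linearization of $s$ at $(\bar x,\bar y)$. The set $\mathcal K'$ contains $(\bar x,\bar y+t\tau)$ for all $t\ge0$. Let $s''=(\bar F,\mathcal K'')$ be the linearization of $(\bar F,\mathcal K')$ at $(\bar x,\bar y+\tau)$. Equality holds in (3.4) at both points of linearization. By Lemma 2.4(a), therefore, (3.4) holds on $\mathcal K''$. By Lemma 2.4(b), $\mathcal K''$ is invariant under translation by $\pm(0,\tau)$.

Now let $y:=y_{s''}(x)$. Taking $y'=y\pm\tau$ in (2.1) gives $\tau^\top\bar F(x,y)=0$. Consequently,
$$
\begin{aligned}
z^\top(y-\bar y)&=\eta^\top(y-\bar y)-\tau^\top M_y(y-\bar y)\\
&=\eta^\top(y-\bar y)+\tau^\top f+\tau^\top M_x(x-\bar x)\\
&\ge(\zeta+M_x^\top\tau)^\top(x-\bar x).
\end{aligned}
$$
This is (3.2) with $g:=\zeta+M_x^\top\tau$. ∎

**Proposition 3.3.** *Under Assumption* 3.1*, each $\tilde\Theta_\nu$ is finite and continuous on $X$, and is convex in $x^\nu$.*

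*Proof.* We begin with continuity. Let $C(x)$ be the closed convex hull of $\{y_s(x)\mid s\in\mathcal S_\nu\}$. It is compact, with support function $h(z,x):=\sup_sz^\top y_s(x)$. By Lemma 3.2, for every $s$ and $\bar x$, the function $h(z,\cdot)$ has an affine minorant on $\Omega$ with value $z^\top y_s(\bar x)$ at $\bar x$. Hence $h(z,\cdot)$ is the supremum of its affine minorants. Being convex and finite, it is continuous on $\Omega$.

If $x^k\to x$ in $\Omega$, the convex functions $h(\cdot,x^k)$ therefore converge pointwise to $h(\cdot,x)$. The convergence is uniform on the unit ball [17, Theorem 10.8], which means that $C(x^k)\to C(x)$ in the Hausdorff metric. Since $\theta_\nu$ is continuous and convex in $y$, the value $\tilde\Theta_\nu(x)$ is its maximum over $(y,u)\in C(x)\times U^\nu$. The maximum theorem [3, Theorem 1.4.16] gives continuity.

For convexity, fix $\bar x\in X$, $s\in\mathcal S_\nu$, and $u\in U^\nu$, and put $\bar y:=y_s(\bar x)$. Let $(\alpha,\beta)$ be a subgradient of $\omega_\nu$ with respect to $(x^\nu,y)$ at $(\bar x,\bar y,u)$. Apply Lemma 3.2 with $z:=\beta+D_\nu^\top\bar x^\nu$. Then $s''\in\mathcal S_\nu$. For $x=(\bar x^\nu+d,\bar x^{-\nu})\in X$ and $y:=y_{s''}(x)$, we obtain
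$$
\begin{aligned}
\tilde\Theta_\nu(x)\ge\theta_\nu(x,y,u)&\ge\theta_\nu(\bar x,\bar y,u)+\alpha^\top d+z^\top(y-\bar y)+d^\top D_\nu y\\
&\ge\theta_\nu(\bar x,\bar y,u)+\big(\alpha+g^\nu+D_\nu y_{s''}(\bar x)\big)^\top d.
\end{aligned}\tag{3.5}
$$
Here $g^\nu$ is block $\nu$ of $g$, and the last step uses (3.2) and Assumption 3.1(d). The supremum of $\theta_\nu(\bar x,y_s(\bar x),u)$ over $s$ and $u$ is $\tilde\Theta_\nu(\bar x)$. Hence $\tilde\Theta_\nu(\cdot,\bar x^{-\nu})$ is the supremum of its affine minorants on $X^\nu$, and so it is convex. ∎

**Theorem 3.4.** *Under Assumption* 3.1*, the game has a robust L/F Nash equilibrium.*

*Proof.* Combine Proposition 3.3 with Lemma 2.1. ∎

*Remark* 3.1. With the family in Example 2.1(a) and an uncertain linear term, Theorem 3.4 reduces to [11, Theorem 4.1]. A single scenario with affine $F$ and $\mathcal K=\mathbb R^n\times K$ is closed under linearization exactly when $K$ is affine. This explains the special role of equality constraints in [11]. Examples 2.1(b)–(e) admit inequalities, in any number and without linear independence.

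## 4. Necessity results for a quadratic model.

We now ask whether a leader could be less pessimistic. Consider the follower of [11], who minimizes
$$\tfrac12y^\top By+c^\top y-\sum_\nu(x^\nu)^\top D_\nu y$$
with $B$ symmetric and positive definite. We allow any nonempty closed convex feasible set $K$. After a linear change of variables, $B$ is the identity, and the response is $\Pi_K(q(x))$. Here
$$q(x):=\sum_\nu D_\nu^\top x^\nu-c$$
is the unconstrained response.

To compare all forms of uncertainty, we define a *response model* to be any Hausdorff continuous mapping $R$ from $\mathbb R^m$ to the nonempty compact convex subsets of $\mathbb R^m$. The set $R(q)$ contains the responses that a leader considers possible. Put
$$\varphi(z,q):=\max\{z^\top y\mid y\in R(q)\}.$$
A family $\mathcal Y$ of closed convex sets with a common point induces the response model $R(q)=\operatorname{cl\,conv}\{\Pi_K(q)\mid K\in\mathcal Y\}$. Leader $\nu$ solves
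$$
\begin{aligned}
&\underset{x^\nu}{\text{minimize}}&&\tfrac12(x^\nu)^\top H_\nu x^\nu+\sum_{\nu'\ne\nu}(x^\nu)^\top E_{\nu\nu'}x^{\nu'}+r_\nu^\top x^\nu+\varphi\big(D_\nu^\top x^\nu,q(x)\big)\\
&\text{subject to}&&x^\nu\in X^\nu.
\end{aligned}\tag{4.1}
$$
Let $\mathcal J$ be the matrix with diagonal blocks $H_\nu$ and off-diagonal blocks $E_{\nu\nu'}$. Its positive definiteness gives uniqueness in [11, Theorem 4.3].

**Definition 4.1.** *A response model, or a family inducing it, guarantees equilibrium if the game* (4.1) *has a Nash equilibrium for all choices of $N$, $c$, $D_\nu$, $E_{\nu\nu'}$, $r_\nu$, symmetric positive semidefinite $H_\nu$, and nonempty compact convex $X^\nu$.*

**Lemma 4.2.** *A response model guarantees equilibrium if and only if $z\mapsto\varphi(z,z+w)$ is convex for every $w$. In that case $\varphi(z,\cdot)$ is convex for every $z$. Otherwise, some game with two leaders and positive definite $\mathcal J$ has no equilibrium.*

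*Proof.* The convexity condition is sufficient by Lemma 2.1. If it holds, then $q\mapsto\varphi(tz+q,q)/t=\varphi(z+q/t,q)$ is convex for all $t>0$. Letting $t\to\infty$ shows that $\varphi(z,\cdot)$ is convex.

Suppose that the condition fails for some $w$. Then there are a segment $z^t=z^0+t(z^1-z^0)$, a point $t_0\in(0,1)$, and small $h,\delta>0$ such that
$$G(t):=\varphi(z^t,z^t+w)+ht^2/2,\qquad t\in[0,1],$$
lies strictly above its chord on $[t_0-\delta,t_0+\delta]\subset(0,1)$. Choose $\rho$ with $\rho\delta>\max G-\min G$, and put $c:=-w$.

Leader I chooses $x^{\rm I}=(t,1)\in[0,1]\times\{1\}$, with $D_{\rm I}^\top x^{\rm I}=z^t$ and $H_{\rm I}$ equal to $h$ times the identity. Leader II chooses $\xi\in[-\rho,\rho]$, with $D_{\rm II}=0$. Choose the other data so that, up to a constant, the two costs are
$$G(t)+\xi t\qquad\text{and}\qquad\frac{\delta}{2\rho}\xi^2-\xi(t-t_0).$$
Then $\mathcal J$ is the sum of a positive diagonal matrix and a skew-symmetric matrix, so it is positive definite.

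No $t$ with $|t-t_0|\le\delta$ is a best response, because one of the endpoints $0,1$ is better. If $|t-t_0|>\delta$, then leader II responds with $\xi=\rho\operatorname{sign}(t-t_0)$, and leader I strictly prefers $t_0$ to $t$. Hence there is no equilibrium. ∎

Let $Y$ be the follower's true feasible set. Let $\mathcal T(Y)$ consist of $Y$ and all sets obtained from it by finitely many operations $K\mapsto K[y]$, $y\in K$. Denote the induced response model by $R_Y$.

**Theorem 4.3.** *Let $Y$ be any nonempty closed convex set. Consider the following properties of a response model $R$:*

(a) *$\Pi_Y(q)\in R(q)$ for all $q$;*

(b) *$R(q)=\{q\}$ for all $q\in Y$;*

(c) *$R$ guarantees equilibrium.*

*The model $R_Y$ has these properties. Every response model $R$ that has them satisfies $R_Y(q)\subseteq R(q)$ for all $q$.*

*Proof.* The family $\mathcal T(Y)$ contains $Y$, and all its members are supersets of $Y$. This gives (a) and (b) for $R_Y$. Theorem 3.4 gives (c).

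Let $R$ satisfy (a)–(c), and fix $z$. Call a closed convex set $K$ *dominated* if there is a finite convex function $f$ such that
$$z^\top\Pi_K(q)\le f(q)\le\varphi(z,q)\ \text{ for all }q,\qquad f(q)=z^\top q\ \text{ for all }q\in K.$$
By (a), (b), and Lemma 4.2, the set $Y$ is dominated with $f=\varphi(z,\cdot)$.

Suppose that $K$ is dominated with the function $f$, and let $y\in K$. Using the directional derivative, define
$$f_1(q):=f(y)+f'(y;q-y).$$
This function is finite and convex, and $f_1\le f$. Since $f\ge z^\top\Pi_K$ with equality at $y$, Lemma 2.4(c) gives $f_1\ge z^\top\Pi_{K[y]}$. Since $f$ is linear on $K$, we have $f_1(q)=z^\top q$ whenever $q=y+t(y'-y)$ with $t\ge0$ and $y'\in K$. By continuity, this holds on $K[y]$. Thus $K[y]$ is dominated.

By induction, $z^\top\Pi_K(q)\le\varphi(z,q)$ for all $K\in\mathcal T(Y)$. As $z$ is arbitrary and $R(q)$ is closed and convex, $\Pi_K(q)\in R(q)$. ∎

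The extra cost of using $R_Y$ can be bounded. If $K\supseteq Y$, then $(q-\Pi_K(q))^\top(\Pi_Y(q)-\Pi_K(q))\le0$. So $R_Y(q)$ lies in the ball with diameter $[q,\Pi_Y(q)]$, and its support function satisfies
$$0\le\varphi(z,q)-z^\top\Pi_Y(q)\le\|z\|\operatorname{dist}(q,Y).$$

Next, we consider uncertainty about which constraints are in force. Put $Y_I:=\{y\mid a_j^\top y\le b_j,\ j\in I\}$.

**Theorem 4.4.** *Let $a_1,\dots,a_l$ be linearly independent, let $b\in\mathbb R^l$, and let $\mathcal I$ be a nonempty family of subsets of $\{1,\dots,l\}$. Then $\{Y_I\mid I\in\mathcal I\}$ guarantees equilibrium if and only if $\mathcal I$ is hereditary. If it is not, some game* (4.1) *with two scalar leaders and $\mathcal J$ equal to the identity has no point at which both leaders are even locally optimal.*

*Proof.* Sufficiency follows from Theorem 3.4. If $\mathcal I$ is not hereditary, there are $I\in\mathcal I$ and $i\in I$ with $J:=I\setminus\{i\}\notin\mathcal I$.

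We first make $I$ the only worst scenario. Choose $\bar y$ with $a_j^\top\bar y=b_j$ for $j\in I$ and $a_j^\top\bar y>b_j$ for $j\notin I$. Put $\bar q:=\bar y+\sum_{j\in J}a_j$, so that $\Pi_{Y_I}(\bar q)=\bar y$. For a large number $\Lambda$, choose $\bar z$ with
$$a_j^\top\bar z=a_j^\top(\bar y-\bar q)\quad(j\in I),\qquad a_j^\top\bar z=\Lambda\quad(j\notin I).$$
For $S\in\mathcal I$, write $y_S:=\Pi_{Y_S}(\bar q)=\bar q-\sum_j\lambda_j^Sa_j$. The multipliers $\lambda^S\ge0$ are unique and vanish outside $S$. Then
$$v(S):=\bar z^\top(y_S-\bar q)=\sum_{j\in I}\lambda_j^S(a_j^\top\bar q-b_j)-\Lambda\sum_{j\notin I}\lambda_j^S.$$
If $\lambda_j^S>0$ for some $j\notin I$, then $v(S)<0$ for large $\Lambda$. Otherwise, $y_S$ is also the projection of $\bar q$ onto $Y_{S\cap I}$, a set that contains $\bar y$. Complementarity then gives
$$v(S)=\|\bar q-y_S\|^2\le\|\bar q-\bar y\|^2=v(I),$$
with equality only if $y_S=\bar y$. In that case feasibility forces $S\subseteq I$, and uniqueness of the multipliers forces $S\supseteq J$. Since $J\notin\mathcal I$, we conclude that $v(S)<v(I)$ for every $S\in\mathcal I\setminus\{I\}$. Hence $\varphi(z,q)=z^\top\Pi_{Y_I}(q)$ near $(\bar z,\bar q)$.

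Let $P$ be the projection onto $\{y\mid a_j^\top y=b_j,\ j\in J\}$. Let $d$ be the unit vector along the component of $a_i$ orthogonal to all $a_j$, $j\in J$. The multipliers indexed by $J$ stay positive near $\bar q$, and the optimality conditions give
$$\Pi_{Y_I}(q)=P(q)-\big(d^\top(q-\bar q)\big)_+\,d$$
there. Since $d$ lies in the span of the $a_j$, $j\in I$, we also have $d^\top\bar z=d^\top(\bar y-\bar q)=0$.

Now fix a small $\varepsilon>0$. Take $D_{\rm I}^\top:=\bar z+\varepsilon d$, $D_{\rm II}^\top:=\bar z-\varepsilon d$, $c:=2\bar z-\bar q$, and $\mathcal J$ equal to the identity. Then $q(1,1)=\bar q$ and $d^\top(q(x)-\bar q)=\varepsilon(x^{\rm I}-x^{\rm II})$. Using $t_+=(t+|t|)/2$, we can write the two costs near $x=(1,1)$ as
$$Q_{\rm I}(x)-\tfrac{\varepsilon^2}2x^{\rm I}|x^{\rm I}-x^{\rm II}|\qquad\text{and}\qquad Q_{\rm II}(x)+\tfrac{\varepsilon^2}2x^{\rm II}|x^{\rm I}-x^{\rm II}|,$$
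where the $Q_\nu$ are quadratic. Choose $r_\nu$ so that $\partial Q_\nu/\partial x^\nu$ vanishes at $(1,1)$, and let $X^\nu:=[1-\delta,1+\delta]$.

If $x^{\rm I}\ne x^{\rm II}$, leader II's cost has derivative $-\varepsilon^2/2+O(\delta)$ in the direction toward $x^{\rm I}$. If $x^{\rm I}=x^{\rm II}$, leader I's cost has derivative $-\varepsilon^2/2+O(\delta)$ in every feasible unit direction. For small $\delta$, some leader can therefore always improve locally. ∎

Finally, suppose that the leaders know only an inner bound $Y_0$ and an outer bound $Y_1$ for the feasible set.

**Theorem 4.5.** *Let $Y_0\subseteq Y_1$ be nonempty closed convex sets. The family of all closed convex sets $K$ with $Y_0\subseteq K\subseteq Y_1$ guarantees equilibrium if and only if $Y_1[u]=Y_1$ for every $u\in Y_0$.*

*In that case, translate the sets so that $0\in Y_0$. Put $L:=Y_1\cap(-Y_1)$ and $C:=Y_1\cap L^\perp$, and let a subscript $L$ denote projection onto $L$. Then*
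$$\varphi(z,z+w)=z_L^\top w_L+\inf_{\sigma,e,\pi}\left\{\frac{\|z_L-e\|^2+\pi^2}{4\sigma}+\frac{\|z_L+e\|^2+\pi^2}{4(1-\sigma)}\right\},\tag{4.2}$$
*where the infimum is subject to $0<\sigma<1$, $e\in\sigma(w_L-Y_0)$, and $\pi\ge\|\Pi_C(z+\sigma w)\|$.*

*Proof.* Suppose that the family guarantees equilibrium, and let $u\in Y_0$. By Lemma 4.2, $\varphi(z,\cdot)$ is convex. It majorizes $z^\top\Pi_{Y_1}$, with equality at $u$. By Lemma 2.4(c), it therefore majorizes $z^\top\Pi_{Y_1[u]}$. As $z$ is arbitrary, $\Pi_{Y_1[u]}(q)\in R(q)\subseteq Y_1$ for all $q$. Hence $Y_1[u]=Y_1$.

Conversely, assume this condition and $0\in Y_0$. Then $Y_1$ is a cone. For $u\in Y_0$, the set $Y_1=Y_1[u]$ contains $u+2(0-u)=-u$. Hence $Y_0\subseteq L$. Moreover,
$$R(q)=\{y\in Y_1\mid(y-u)^\top(y-q)\le0\ \text{ for all }u\in Y_0\}.$$
Indeed, this convex set contains every $\Pi_K(q)$, and each of its points $y$ is the projection of $q$ onto $\operatorname{cl\,conv}(Y_0\cup\{y\})$.

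For $\alpha>0$ and $u\in Y_0$, put $\ell_{\alpha,u}(y):=z^\top y-\alpha(y-u)^\top(y-q)$. We claim that
$$\varphi(z,q)=\inf_{\alpha,u}\ \max_{y\in Y_1}\ \ell_{\alpha,u}(y).\tag{4.3}$$
The inequality $\le$ is clear. Let $\gamma>\varphi(z,q)$. The compact sets $\{y\in Y_1\mid\ell_{\alpha,u}(y)\ge\gamma\}$ have no common point, since such a point would lie in $R(q)$ and satisfy $z^\top y\ge\gamma$. So finitely many of them have no common point. By [17, Theorem 21.1], some convex combination of the corresponding functions is at most $\gamma$ on $Y_1$. This combination is again of the form $\ell_{\alpha,u}$, which proves (4.3).

Since $Y_1-u=Y_1$ is a cone, the maximum in (4.3) is $z^\top u+\|\Pi_{Y_1}(z+\alpha(q-u))\|^2/(4\alpha)$. With $q=z+w$, $\sigma:=\alpha/(1+\alpha)$, and $e:=\sigma(w_L-u)$, it equals
$$z_L^\top w_L-\frac{z_L^\top e}{\sigma}+\frac{\|z_L+e\|^2+\|\Pi_C(z+\sigma w)\|^2}{4\sigma(1-\sigma)}.$$
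Substituting $1/(\sigma(1-\sigma))=1/\sigma+1/(1-\sigma)$ gives (4.2).

The objective in (4.2) is jointly convex in $(z,\sigma,e,\pi)$. So are the constraints, because $\|\Pi_C(\cdot)\|$ is the distance to the polar cone of $C$. Hence $z\mapsto\varphi(z,z+w)$ is convex, and Lemma 4.2 applies. ∎

The condition holds for every $Y_0$ when $Y_1$ is affine. It also holds when $Y_0=\{0\}$ and $Y_1$ is a cone, so closure under linearization is not the only way to obtain convexity.

*Remark* 4.1. Bounded uncertainty about a capacity is not enough. Suppose that all sets of a family contain a common ball and lie in a common half-space $a^\top y\le\beta$, $a\ne0$. Then $\varphi(a,\cdot)$ is bounded above and equals $a^\top q$ on the ball, so it cannot be convex. By Lemma 4.2, the family does not guarantee equilibrium.

## 5. Computation and examples.

For the families that guarantee equilibrium, each leader's problem (4.1) is a convex program. For a finite hereditary family, its last term is evaluated by one projection per scenario. Let $K$ be a worst scenario at $x$, and put
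$$y:=\Pi_K(q(x)),\qquad\tau:=\Pi_{T_K(y)}(-D_\nu^\top x^\nu),\qquad K'':=K[y][y+\tau].$$
By (3.5), the vector $D_\nu(\Pi_{K''}(q(x))-\tau)$ is a subgradient of that term in $x^\nu$. For the infinite family in Theorem 4.5, formula (4.2) turns the leader's problem into a single second-order cone program when $X^\nu$, $Y_0$, and $Y_1$ are polyhedra.

Finding an equilibrium is harder. In [11], a positive definite $\mathcal J$ gives a unique equilibrium, computable by forward-backward splitting. The next theorem shows that this does not extend to inequalities. An $\varepsilon$-equilibrium is a point at which no leader can lower its cost by more than $\varepsilon$.

**Theorem 5.1.** *Consider games* (4.1) *with scalar leaders and $\mathcal J$ equal to the identity, in which leader $\nu$ uses its own family $\{\mathbb R^m,Y^\nu\}$ with a half-space $Y^\nu$. Such a game always has an equilibrium, but may have several. For some constant $\varepsilon>0$, finding an $\varepsilon$-equilibrium is PPAD-hard.*

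*Proof.* Existence follows from Theorem 3.4. For hardness, we use the following problem of Papadimitriou and Peng. The input is a loopless directed graph with in-neighbor sets $\mathcal N_\nu$ and a threshold $t\in(0,1)$. The task is to find $\xi\in[0,1]^N$ such that
$$\sum_{j\in\mathcal N_\nu}\xi_j>t+\varepsilon\ \Rightarrow\ \xi_\nu\le\varepsilon,\qquad\sum_{j\in\mathcal N_\nu}\xi_j<t-\varepsilon\ \Rightarrow\ \xi_\nu\ge1-\varepsilon.$$
This is PPAD-hard for some constant $\varepsilon\in(0,1)$ [16, Theorem 4.7], which we may take to be rational.

Let $m=N$, let $e_j$ be the unit vectors, and define
$$a_\nu:=e_\nu+\frac1\varepsilon\sum_{j\in\mathcal N_\nu}e_j,\qquad b:=\frac12+\frac t\varepsilon,\qquad Y^\nu:=\{y\mid a_\nu^\top y\ge b\}.$$
Put $\Lambda:=b+5\max_\nu\|a_\nu\|^2$. Let $x^\nu=\Lambda+\xi_\nu$ with $\xi_\nu\in[0,1]$, and take $D_\nu^\top:=e_\nu$, $c:=\Lambda\sum_je_j$, and $r_\nu:=1-2\Lambda$. Then $q(x)=\xi$, and $Y^\nu$ is a worst scenario for leader $\nu$. Up to a constant, its cost is
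$$\frac32\xi_\nu^2+\xi_\nu+\frac{(\Lambda+\xi_\nu)(\beta_\nu-\xi_\nu)_+}{\|a_\nu\|^2},\qquad\beta_\nu:=\frac12+\frac1\varepsilon\Big(t-\sum_{j\in\mathcal N_\nu}\xi_j\Big)\le b.$$
The slope in $\xi_\nu$ is at least $1$ for $\xi_\nu>\beta_\nu$. For $\xi_\nu<\beta_\nu$, it is at most $4+(b-\Lambda)/\|a_\nu\|^2\le-1$. So the best response is $\Pi_{[0,1]}(\beta_\nu)$, and at an $\varepsilon$-equilibrium $\xi_\nu$ is within $\varepsilon$ of it. Such a $\xi$ solves the threshold problem.

For a cycle of length two and $t=1/2$, the points $\xi=(1,0)$, $(0,1)$, and $(1/2,1/2)$ are all equilibria. ∎

*Example* 5.1. In the game of Pang and Fukushima [15], we have $x^{\rm I},x^{\rm II}\in[0,1]$ and
$$\theta_{\rm I}=\tfrac12x^{\rm I}+y,\qquad\theta_{\rm II}=-\tfrac12x^{\rm II}-y.$$
The follower minimizes $\frac12y^2-(1-x^{\rm I}-x^{\rm II})y$ over $y\ge0$, and there is no equilibrium. If both leaders allow for the constraint to be absent, their worst costs are
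$$\tilde\Theta_{\rm I}=\tfrac12x^{\rm I}+(1-x^{\rm I}-x^{\rm II})_+,\qquad\tilde\Theta_{\rm II}=\tfrac12x^{\rm II}+x^{\rm I}-1.$$
The unique robust L/F Nash equilibrium is $(1,0)$. Both scenarios give $y=0$ there, so both leaders predict the true response.

*Example* 5.2. It is not enough to add the unconstrained scenario. Let $Y=\{y\in\mathbb R^2\mid y\le0\}$ and $z=(1,-1)$. The family $\{\mathbb R^2,Y\}$ gives
$$\varphi(z,q)=q_1-q_2+\big((q_2)_+-(q_1)_+\big)_+.$$
This function has a concave kink at $q_1=0$ when $q_2>0$, so the family does not guarantee equilibrium. Adding the two half-planes gives $\mathcal T(Y)$ and the convex function $\varphi(z,q)=q_1+(-q_2)_+$.

## 6. Conclusion.

We have shown that, under Assumption 3.1, robust L/F Nash equilibria exist in games whose followers have inequality constraints. The reason is that closure under linearization makes the worst cost convex even when the costs in individual scenarios are not. For one quadratic follower with bilinear payments, we have identified the least uncertainty that guarantees equilibrium while containing the true response and remaining exact on the feasible set. We have also given exact criteria for two classes of uncertainty sets. A comparable geometric criterion for arbitrary families of feasible sets remains open, as do the converses for nonquadratic followers.
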